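# The exact minimax value of outcome annotation, with a closed form and sharp adaptation under weak overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax mean-squared risk for the average treatment effect in the finite-alphabet annotation experiment, leading constant included. The data are $n$ records $(X,A,Y)$ and $m$ further records $(X,A)$. The covariate takes $d$ values, $A$ and $Y$ are binary, and propensities lie in $[\epsilon,1-\epsilon]$. Put $N=n+m$ and $\gamma=d/\{4N\log(e+nd/N)\}$. As $n\epsilon\to\infty$, uniformly in $m$, in $d$, and in $\epsilon$ bounded away from $1/2$,

$$R_\epsilon(n,m,d)=(1+o(1))\left\{\frac1{4n\epsilon(1-\epsilon)}+\Psi_\epsilon(\gamma)^2\right\},$$

where $\Psi_\epsilon$ is the value of an extremal problem for entire functions. If also $\epsilon\to0$, at any speed, the formula becomes explicit:

$$\Psi_\epsilon(\gamma)\sim\frac12\max_{0\le t\le T}\frac{(t/T)^2}{\cosh t},\qquad T=\sqrt{\epsilon/\gamma}.$$

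In this weak-overlap regime the constant can be attained without knowing $\epsilon$. For any prescribed factor above one, a single estimator is within that factor of the minimax risk simultaneously at all small $\epsilon$ for which $n\epsilon$ is large and $\gamma/\epsilon$ is bounded.

## 1 Introduction

Administrative databases record covariates and treatments for many units, while outcomes may have to be annotated one at a time. The recent manuscript [AF] studies this design with a $d$-valued covariate. Its main result, Theorem 4, states that for each fixed overlap level $\epsilon$,

$$R_\epsilon(n,m,d)\asymp_\epsilon\min\left\{1,\frac1n+\frac{d^2}{(n+m)^2\log^2(en)}\right\}.\tag{1}$$

The constants in (1) are far apart, and their dependence on $\epsilon$ is not tracked. The bound therefore cannot say how much risk a given auxiliary sample removes, or what happens as overlap deteriorates.

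The main result replaces (1) by an asymptotic equality. Theorem 3 shows that the risk is the sum of a variance term and a squared bias term, each with its exact constant. It holds as $n\epsilon\to\infty$, with no restriction on $m$ or $d$, for all $\epsilon$ up to any fixed level below $1/2$. Theorem 1 evaluates the formula when $\epsilon\to0$. Theorem 2 shows that in this regime, if $\gamma/\epsilon$ is bounded, not knowing $\epsilon$ costs nothing to first order.

The upper bounds are constructive. Each cell is weighted by the unbiased estimate of an entire function of its two arm intensities. A function of frequency $\sigma$ in the square roots of the intensities inflates the variance by about $e^{\sigma^2/4}$. Adaptation rests on one further fact: the optimal weak-overlap function stays bounded on one side when the assumed overlap is wrong.

The lower bounds use priors under which the treatment–covariate table has the same law under both hypotheses. Matching moments up to frequency $\sigma$ makes the squared Hellinger distance per cell at most about $(n/N)e^{-\sigma^2/4}$. The two exponents agree, and they identify the critical frequency as $\sigma^2\approx4\log(nd/N)$.

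Section 2 reviews earlier work, Section 3 defines the experiment, and Section 4 states the results. Section 5 constructs the estimators, and Section 6 discusses consequences and limitations. Appendices A to D contain the proofs.

## 2 Related work

The closest result is [AF]. The experiment, the use of Poisson prefixes, the lifting of approximate inverse weights to unbiased statistics, and the common-marginal form of the priors all come from that paper. For $m=0$, Zeng et al. [2026] proved the lower bound in (1) when $d\lesssim n\log n$, and bounded the plug-in risk by a multiple of $d^2/(n\epsilon)^2+1/(n\epsilon)$. Tan and Syrgkanis [2026, Section 6.2] report a polynomial estimator that closes this logarithmic gap at fixed overlap.

| Work | Auxiliary records | Overlap | Guarantee |
|---|---|---|---|
| Zeng et al. [2026] | none | fixed in the lower bound | order up to logarithms |
| Tan and Syrgkanis [2026] | none | fixed | exact order |
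| [AF] | $(X,A)$ | fixed | exact order, every $n$ |
| This paper | $(X,A)$ | fixed or vanishing | exact constant as $n\epsilon\to\infty$ |

*Table 1: Nearest results for the unrestricted finite-cell model.*

The duality between polynomial approximation and moment matching goes back to Lepski, Nemirovski and Spokoiny [1999]. It gives sharp rates for discrete functionals [Jiao et al., 2015; Wu and Yang, 2016]. Chebyshev extrapolation is used for support size by Wu and Yang [2019] and for off-policy evaluation by Ma et al. [2021]. Polyanskiy and Wu [2026] develop a general duality theory. Cai and Low [2011] obtained an exact constant, involving Bernstein's constant, for the $\ell_1$ norm of bounded Gaussian means. The passage from polynomials to entire functions is Bernstein's idea, and the norm identity in Lemma 1 belongs to the Hilbert space of Bargmann [1961].

The adaptive estimator combines pairwise estimators through a maximum of minima. This follows work on linear functionals over several convex classes [Cai and Low, 2005; Juditsky and Nemirovski, 2020]. The specific ingredient here is a family of pairwise estimators that loses nothing in the constant.

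## 3 Model and experiment

Let $X\in[d]$ with $d\ge2$, and let $A,Y\in\{0,1\}$. For a law $P$ write $P_x=P(X=x)$ and $\mu_{ax}=E(Y\mid X=x,A=a)$.

**Definition 1 (Model class).** For $0<\epsilon<1/2$, the class $\mathcal M_{d,\epsilon}$ consists of the laws with $\epsilon\le P(A=1\mid X=x)\le1-\epsilon$ whenever $P_x>0$.

**Definition 2 (Target and risk).** The data are $n$ independent draws from $P$ and, independently, $m\ge0$ independent draws from its $(X,A)$ marginal. Set

$$\tau(P)=\sum_xP_x(\mu_{1x}-\mu_{0x}),\qquad R_\epsilon(n,m,d)=\inf_T\sup_{P\in\mathcal M_{d,\epsilon}}E_P\{T-\tau(P)\}^2 .$$

Under consistency and conditional exchangeability, $\tau$ is the average treatment effect. The risk is nondecreasing in $d$ and nonincreasing in $\epsilon$.

The *mark* of a labeled record is $(2A-1)(2Y-1)$. If $\nu_{ax}\in[-1,1]$ is its mean given $X=x$ and $A=a$, then

$$\tau(P)=\frac12\sum_xP_x(\nu_{0x}+\nu_{1x}).$$

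## 4 Main minimax results

**Definition 3 (Scales).** Put

$$N=n+m,\quad M=\frac{nd}N,\quad \ell=\log(e+M),\quad \gamma=\frac d{4N\ell},\quad V_\epsilon=\frac1{4\epsilon(1-\epsilon)},\quad \omega_\epsilon=\frac{1-2\epsilon}{2(1-\epsilon)}.$$

The weak-overlap constants come from the function $\varphi(y)=y/\cosh\sqrt y$. At $y=t^2$ its derivative is $(1-\frac t2\tanh t)/\cosh t$. Let $t_*\approx2.0653$ be the positive root of $t\tanh t=2$, and let $c_*=\varphi(t_*^2)\approx1.064$. The derivative decreases to zero on $[0,t_*^2]$ and is negative afterwards. Hence $\bar\varphi(y)=\varphi(\min\{y,t_*^2\})$ is a concave nondecreasing majorant of $\varphi$.

**Definition 4 (Weak-overlap profile).** For $g>0$,

$$\Phi(g)=\frac g2\,\bar\varphi(1/g)=\begin{cases}c_*g/2,&g\le t_*^{-2},\\[2pt] 1/\{2\cosh(g^{-1/2})\},&g>t_*^{-2}.\end{cases}$$

The function $\Phi$ increases to $1/2$, and $\Phi(g)/g$ is nonincreasing.

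**Theorem 1 (Weak-overlap frontier).** *If $\epsilon\to0$ and $n\epsilon\to\infty$, then, uniformly in $m\ge0$ and $d\ge2$,*

$$R_\epsilon(n,m,d)=(1+o(1))\left\{\frac1{4n\epsilon}+\Phi(\gamma/\epsilon)^2\right\}.$$

The overlap level is rarely known. The next result shows that it is not needed.

**Theorem 2 (Sharp adaptation).** *For every $\eta>0$ and $g_0\ge1$ there is $\delta\in(0,1/2)$ with the following property. For all $n,m,d$ there is one estimator $\hat\tau$, not depending on $\epsilon$, such that*

$$\sup_{P\in\mathcal M_{d,\epsilon}}E_P(\hat\tau-\tau)^2\le(1+\eta)R_\epsilon(n,m,d)\quad\text{whenever}\quad\max\left\{\frac1{n\delta},\frac\gamma{g_0}\right\}\le\epsilon\le\delta .$$

By Theorem 1, the condition $\epsilon\ge\gamma/g_0$ with large $g_0$ excludes only levels at which the risk is already near its ceiling of $1/4$.

When $\epsilon$ is not small, both arms contribute to the bias and the constant solves a two-variable problem. For $z=(z_0,z_1)\in\mathbb C^2$ write

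$$p=p(z)=z_0+z_1,\qquad\Theta(z)=\{(\operatorname{Im}\sqrt{z_0})^2+(\operatorname{Im}\sqrt{z_1})^2\}^{1/2}.$$

Here $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ does not depend on the branch. The overlap cone is $\mathcal C_\epsilon=\{s\in[0,\infty)^2:\min(s_0,s_1)\ge\epsilon\,p(s)\}$.

**Definition 5 (Bias profile).** A pair $F=(F_0,F_1)$ of entire functions on $\mathbb C^2$, real on $\mathbb R^2$, is *admissible* if, for some constants $C,q$ and both $a$,

$$F_a(z)=p(z)\ \text{ when }z_a=0,\qquad|F_a(z)|\le C(1+|z|)^qe^{\Theta(z)}.$$

A point $(u,v)\in[0,\infty)^2$ is *feasible* if some admissible pair satisfies

$$\tfrac12\{|F_0(s)|+|F_1(s)|\}\le u+v\,p(s)\quad\text{on }\mathcal C_\epsilon.\tag{2}$$

Define $\Psi_\epsilon(\gamma)=\inf\{u\gamma+v:(u,v)\text{ feasible}\}$ and $\kappa_\epsilon=\inf\{u:(u,0)\text{ feasible}\}$.

The function $F_a$ is the cell mass that an estimator leaves unaccounted for in arm $a$. The boundary condition says that an arm with no records accounts for nothing.

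There is also a finite-dimensional version. Let $\Psi_{\epsilon,D}(\gamma)$ be the infimum of $u\gamma+v$ when $F_a=p-z_aW_a$ for real polynomials $W_a$ of degree less than $D$, and (2) is required only where $p\le4D^2$.

**Proposition 1 (Shape of the profile).** *For $0<\epsilon<1/2$, the function $\Psi_\epsilon$ is concave and nondecreasing, and the following hold for all $\gamma>0$.*

*(a) $\kappa_\epsilon\gamma/(1+2\sqrt{\gamma/\epsilon})^2\le\Psi_\epsilon(\gamma)\le\kappa_\epsilon\gamma$, and $(1-\gamma^{-1/2})\,\omega_\epsilon\le\Psi_\epsilon(\gamma)\le\omega_\epsilon$.*

*(b) $c_*\dfrac{1-2\epsilon}{2\epsilon}\le\kappa_\epsilon\le\dfrac\pi{1-\epsilon}\cdot\dfrac{1-2\epsilon}{2\epsilon}$.*

*(c) $\Psi_{\epsilon,D}(\gamma)\to\Psi_\epsilon(\gamma)$ as $D\to\infty$.*

Thus the profile is a limit of best polynomial approximation errors on a triangle. It gives one formula for fixed and vanishing overlap.

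**Theorem 3 (Exact annotation frontier).** *Fix $\epsilon_1<1/2$. As $n\epsilon\to\infty$, uniformly in $m\ge0$, $d\ge2$ and $0<\epsilon\le\epsilon_1$,*

$$R_\epsilon(n,m,d)=(1+o(1))\left\{\frac{V_\epsilon}n+\Psi_\epsilon(\gamma)^2\right\}.$$

*Moreover, as $\epsilon\to0$, $\Psi_\epsilon(\gamma)/\Phi(\gamma/\epsilon)\to1$ uniformly in $\gamma>0$. In particular $\kappa_\epsilon\sim c_*/(2\epsilon)$.*

## 5 The estimators

Fix a tuning constant $0<\eta\le1/10$. Put $n'=(1-\eta)n$. Put $m'=(1-\eta)m$ if $m\ge\eta n$, and $m'=0$ otherwise. Let

$$N'=n'+m',\quad\rho=\frac{n'}{N'},\quad\sigma^2=4\ell\,\frac{(1-\eta)(1-2\eta)}{(1+3\eta)^2},\quad\gamma'=\frac d{\sigma^2N'}.$$

Then $\sigma\ge1$ and $\gamma\le\gamma'\le(1+O(\eta))\gamma$.

First suppose that the two sample sizes are independent Poisson variables with means $n'$ and $m'$. The total count $K_{ax}$ in arm $a$ of cell $x$ is Poisson with mean $s_{ax}=N'P(X=x,A=a)$. Each of these records is labeled independently with probability $\rho$. Write $s_x=(s_{0x},s_{1x})\in\mathcal C_\epsilon$ and $K_x=(K_{0x},K_{1x})$. Let $\hat\nu_{ax}$ be the sum of the observed marks in that arm and cell, divided by $\rho K_{ax}$.

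For an entire function $F_a$, define its damped rescaling and its lift by

$$G_a(z)=\sigma^{-2}F_a(\sigma^2z)e^{-\eta z_a},\qquad\hat F_a(k)=\partial_0^{k_0}\partial_1^{k_1}\{e^{p(z)}G_a(z)\}\big|_{z=0}.$$

For two pairs with $F^+_a+F_a^-=2p$ on $\{z_a=0\}$, define

$$S(F^+,F^-)=\frac1{2N'}\sum_{x,a}\left\{\hat\nu_{ax}\,p(K_x)-\frac{1+\hat\nu_{ax}}2\hat F^+_a(K_x)+\frac{1-\hat\nu_{ax}}2\hat F^-_a(K_x)\right\}.$$

When $K_{ax}=0$, the boundary condition gives $\hat F_a^++\hat F_a^-=2p(K_x)$. The coefficient of $\hat\nu_{ax}$ then vanishes, so $S$ is well defined.

At fixed known overlap the estimator is $S(F,F)$, for a nearly optimal admissible pair $F$. Under weak overlap the functions are explicit. Write $\operatorname{sinc}w=(\sin w)/w$. For $\Omega\ge1$ and $\epsilon,\epsilon'\in(0,1]$, set

$$H_{\epsilon,\epsilon'}(x,y)=y\int_{\mathbb R}J(\sqrt y-t)\,\frac{2\cos\sqrt{x-\epsilon t^2}}{\cosh(\sqrt\epsilon\,t)+\cosh(\sqrt{\epsilon'}\,t)}\,dt,$$

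where $J(t)=\frac{3c}{2\pi}\operatorname{sinc}^4(ct)$ is the Jackson probability density with $c=\Omega\sqrt{\max(\epsilon,\epsilon')}$.

**Algorithm 1 (Adaptive estimator).** The inputs are $\eta$ and $g_0\ge1$. Take $\Omega=\Omega(\eta)$ from Lemma 3.

1. Form the grid of levels $\epsilon_i=(\gamma/g_0)(1+\eta)^i$, $i\ge0$, that do not exceed $\min\{(\eta/4\Omega)^2,(e+M)\gamma\}$. Return zero if the grid is empty.
2. For each ordered pair of levels put $F^{ij}_a(z)=H_{\epsilon_i,\epsilon_j}(z_a,z_{1-a})\operatorname{sinc}^2(\eta\sqrt{z_a})$ and $S_{ij}=S(F^{ij},F^{ji})$.
3. With $r_i=(1+\eta)\Phi(\gamma'/\epsilon_i)+\gamma'/\eta^2$, return
$$T=\max_i\min_j\{S_{ij}+(r_j-r_i)/2\}.$$

To obtain a fixed-sample estimator, draw the two Poisson lengths and apply the statistic to the corresponding prefixes. Clip it to $[-1,1]$, return zero if a prefix is too long, and average over the lengths. By Jensen's inequality and a Poisson tail bound, this adds at most $2e^{-\eta^3n/2}=o(1/n)$ to the risk. It therefore suffices to prove upper bounds in the Poisson experiment.

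**Proof roadmap.** Appendix A shows that all the statistics $S$ share one leading noise term, and it bounds the functions $H$. Appendix B constructs the priors. Appendix C studies the profile, and Appendix D assembles the theorems.

## 6 Interpretation and extensions

Substituting into the theorems gives exact limits at the two critical alphabet sizes.

**Corollary 1 (Critical sequences).** *Let $n\epsilon\to\infty$.*

*(a) Let $\epsilon$ be fixed. If $d\sqrt n/(N\log n)\to b<\infty$, then $nR_\epsilon\to V_\epsilon+\kappa_\epsilon^2b^2/4$. If $d/(N\log n)\to b\in(0,\infty)$, then $R_\epsilon\to\Psi_\epsilon(b/4)^2$.*

*(b) Let $\epsilon\to0$. If $d\sqrt{n\epsilon}/\{\epsilon N\log(n\epsilon)\}\to b<\infty$, then $4n\epsilon R_\epsilon\to1+c_*^2b^2/4$. If $d/\{\epsilon N\log(n\epsilon)\}\to b\in(0,\infty)$, then $R_\epsilon\to\Phi(b/4)^2$.*

At fixed overlap, the correct logarithm is $\log(nd/N)$. It moves from $\frac12\log n$ at the first critical size to $\log n$ at the second. Consequently no single constant in front of the alphabet term of (1) is exact across this range. The logarithm also shows how labels reduce the alphabet term when $N$ and $d$ are held fixed.

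**Limitations and future work.** The results are first-order asymptotics, and no rate is given for the $o(1)$ terms. They do not cover bounded $n\epsilon$ or $\epsilon\to1/2$. At fixed overlap the constant is characterized and bracketed, but not evaluated in closed form. Sharp adaptation is proved only for small $\epsilon$ with $\gamma/\epsilon$ bounded. The estimators are not tuned for moderate sample sizes.

# Appendices

Limits are taken along sequences with $n\epsilon\to\infty$. We pass to subsequences freely, which also yields the uniform statements. The constant $\eta$ is fixed and is sent to zero last. The constant in $O(\eta)$ is absolute. Other constants may depend on $\eta$, on the bound for $\gamma/\epsilon$, and on $\epsilon$ when it is fixed. We write $\operatorname{poly}(\ell)$ for $O(\ell^C)$.

We use $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}$, and the fact that $w\mapsto|w|-\operatorname{Re}w$ is subadditive and positively homogeneous. The latter implies that $\Theta$ does not increase under a nonnegative matrix with column sums one. In particular $|\operatorname{Im}\sqrt{p(z)}|\le\Theta(z)$.

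## A Upper-bound ingredients

The first lemma gives the variance cost of frequency $\sigma$.

**Lemma 1 (Moments of the lift).** *Let $F_a$ be entire and real on $\mathbb R^2$, with*

$$|F_a(z)|\le C_0\epsilon^{-1}(1+|z_a|+\epsilon|z_{1-a}|)^qe^{(1+3\eta)\Theta(z)}.\tag{3}$$

*If $K$ has independent Poisson coordinates with mean $s\in\mathcal C_\epsilon$, then*

$$E\hat F_a(K)=G_a(s),\qquad E\hat F_a(K)^2\le C\epsilon^{-2}\ell^{2q}e^{(1-\eta)\ell},$$

*where $C$ depends only on $C_0,q,\eta$.*

*Proof.* In multi-index notation, $U(z):=e^{p(z)}G_a(z)=\sum_k\hat F_a(k)z^k/k!$. Evaluating at $s$ gives the mean.

Let $\Gamma\in\mathbb C^2$ have density $\pi^{-2}e^{-|\Gamma|^2}$, so that $E\Gamma^k\bar\Gamma^j=k!\,1\{j=k\}$. With coordinatewise products,

$$E\hat F_a(K)^2=e^{-p(s)}E|U(\sqrt s\,\Gamma)|^2=E|G_a(s+\sqrt s\,\Gamma)|^2 .$$

The second equality follows by completing the square in the density.

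Put $z=s+\sqrt s\,\Gamma$. For $s_b>0$,

$$|\Gamma_b|^2=|z_b|^2/s_b-2\operatorname{Re}z_b+s_b\ge2(|z_b|-\operatorname{Re}z_b).$$

Hence $\Theta(z)\le|\Gamma|/2$. By the choice of $\sigma$ and the inequality between arithmetic and geometric means,

$$2(1+3\eta)\Theta(\sigma^2z)\le(1+3\eta)\sigma|\Gamma|\le(1-\eta)\ell+(1-2\eta)|\Gamma|^2 .$$

Also $|e^{-\eta z_a}|^2\le e^{-\eta s_a+\eta|\Gamma|^2}$. Since $\epsilon s_{1-a}\le s_a$,

$$1+\sigma^2(|z_a|+\epsilon|z_{1-a}|)\le C\ell(1+s_a)(1+|\Gamma|).$$

The result follows because $(1+s_a)^{2q}e^{-\eta s_a}$ is bounded and $E\{(1+|\Gamma|)^{2q}e^{(1-\eta)|\Gamma|^2}\}$ is finite. ∎

**Lemma 2 (Common noise).** *Consider $O(\ell^2)$ statistics $S=S(F^+,F^-)$ whose functions satisfy (3) with common $C_0,q$. Uniformly in $P\in\mathcal M_{d,\epsilon}$, each can be written as $S=ES+\xi+\xi_S$. The centered variable $\xi$ does not depend on $S$, and with $\varrho^2=1/(n\epsilon)+(\gamma/\epsilon)^2$,*

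$$E\xi^2\le V_\epsilon/n'+o(\varrho^2),\qquad E\max_S\xi_S^2=o(\varrho^2).$$

*Moreover,*

$$ES-\tau=-\frac1{2N'}\sum_{x,a}\left\{\frac{1+\nu_{ax}}2G_a^+(s_x)-\frac{1-\nu_{ax}}2G^-_a(s_x)\right\}.\tag{4}$$

*Proof.* Set $\hat\nu_{ax}=\nu_{ax}$ when $K_{ax}=0$, which does not change $S$. Work in one cell and drop $x$. Given $K$, the two variables $\hat\nu_a$ are independent, with means $\nu_a$ and variances $(1-\rho\nu_a^2)1\{K_a>0\}/(\rho K_a)$. In particular $E(\hat\nu_a^2\mid K)\le1/\rho$. Lemma 1 now gives (4).

Let $\xi=(2N')^{-1}\sum_{x,a}\hat\nu_{ax}p(K_x)-\tau$. For $k\ge1$,

$$\frac1k\le\frac2{k+1}\qquad\text{and}\qquad\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)} .$$

Thus $E(1/K_a;K_a>0)\le\min\{2/s_a,\ 1/s_a+3/s_a^2\}$ in an occupied cell. Expanding the square, with $p=p(s)$,

$$E\{p(K)^2/K_a;K_a>0\}\le p^2/s_a+5/\epsilon^2 .$$

By the law of total variance, the variance of $p(K)(\hat\nu_0+\hat\nu_1)/2$ is at most

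$$\frac p{4\rho}\sum_a\frac p{s_a}-\frac p4\left\{\sum_a\frac{p\nu_a^2}{s_a}-(\nu_0+\nu_1)^2\right\}+\frac5{2\rho\epsilon^2}\le\frac{pV_\epsilon}\rho+\frac5{2\rho\epsilon^2}.$$

The expression in braces is nonnegative by Cauchy–Schwarz. Summing over independent cells gives $E\xi^2\le V_\epsilon/n'+O\{d/(\epsilon^2nN)\}$.

The variable $\xi_S$ is the centered sum of the terms involving $\hat F^\pm$. Lemma 1 and $E(\hat\nu_a^2\mid K)\le1/\rho$ bound its variance cell by cell. Since $d/(nN)=M/n^2$, both $\sum_SE\xi_S^2$ and the remainder in $E\xi^2$ are at most

$$\operatorname{poly}(\ell)\,M(e+M)^{1-\eta}/(n\epsilon)^2 .$$

If $M$ is bounded, this is $o\{1/(n\epsilon)\}$. If $M\to\infty$, it is $o\{(\gamma/\epsilon)^2\}$, because $\gamma/\epsilon=M/(4\ell n\epsilon)$. ∎

The next lemma is the basis of adaptation. Its lower bound on $H$ requires no overlap condition.

**Lemma 3 (One-sided extrapolation).** *For every $\eta>0$ there is $\Omega\ge1$ such that the following holds for all $\epsilon,\epsilon'\in(0,1]$. The function $H=H_{\epsilon,\epsilon'}$ is entire and real on $\mathbb R^2$. Put*

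$$b(y)=\frac{1+\eta}2\left\{\frac{\bar\varphi(\epsilon y)}\epsilon+\frac{\bar\varphi(\epsilon'y)}{\epsilon'}\right\}.$$

*(a) $H_{\epsilon,\epsilon'}(0,y)+H_{\epsilon',\epsilon}(0,y)=2y$. With an absolute constant $C$,*

$$|H(x,y)|\le C|y|\exp\{|\operatorname{Im}\sqrt x|+4\Omega\sqrt{\max(\epsilon,\epsilon')}\,|\operatorname{Im}\sqrt y|\}.$$

*(b) For $x,y\ge0$, $|H(x,y)|\le2y$ and $H(x,y)\ge-b(y)$. If also $x\ge\epsilon y$, then $H(x,y)\le b(y)$.*

*Proof.* We have $|\operatorname{Im}\sqrt{x-\epsilon t^2}|\le|\operatorname{Im}\sqrt x|+\sqrt\epsilon|t|$. The fraction defining $H$ is therefore at most $4e^{|\operatorname{Im}\sqrt x|}$ in modulus, and at most $2$ when $x\ge0$. The bound $|\operatorname{sinc}w|\le Ce^{|\operatorname{Im}w|}/(1+|\operatorname{Re}w|)$ gives $\int|J(w-t)|\,dt\le Ce^{4c|\operatorname{Im}w|}$.

The integral is entire and even in $w=\sqrt y$, hence entire in $y$. At $x=0$, the fractions for $(\epsilon,\epsilon')$ and $(\epsilon',\epsilon)$ sum to $2$. This proves (a) and the bound $|H|\le2y$.

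For the rest, rescale $y$ and $t$ so that $\max(\epsilon,\epsilon')=1$, and let $\vartheta=\min(\epsilon,\epsilon')$. Define

$$\psi(y,t)=\frac{2\cosh\sqrt{(t^2-y)_+}}{\cosh(\sqrt\vartheta\,t)+\cosh t}\le2,\qquad\psi_\Omega(y)=\int J(\sqrt y-t)\psi(y,t)\,dt .$$

The cosine of the square root of a real number is always at least $-1$, so the fraction is at least $-\psi(y,t)$. When $x\ge\epsilon y$, it is at most $\psi(y,t)$. It remains to show that $y\psi_\Omega(y)\le b(y)$.

If $|t-\sqrt y|\le\sqrt y/4$, then $\sqrt{(t^2-y)_+}\le3t/5$, so $\psi\le4e^{-3\sqrt y/10}$. The remaining $t$ have kernel mass $O(y^{-3/2})$, uniformly in $\Omega\ge1$. Hence $y\psi_\Omega(y)\le c_*/2\le b(y)$ for all $y$ above an absolute constant $y_0\ge t_*^2$.

On $[0,y_0]$, continuity gives $\psi_\Omega(y)/\psi(y,\sqrt y)\to1$ as $\Omega\to\infty$, uniformly in $y$ and $\vartheta\in[0,1]$. Finally, the inequality between harmonic and arithmetic means gives

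$$y\psi(y,\sqrt y)=\frac{2y}{\cosh\sqrt{\vartheta y}+\cosh\sqrt y}\le\frac12\left\{\frac{\varphi(\vartheta y)}\vartheta+\varphi(y)\right\}.$$

A large enough $\Omega$ completes the proof. ∎

## B Common-marginal lower bounds

In this appendix the intensities and frequency are redefined:

$$n'=(1+\eta)n,\qquad m'=(1+\eta)m+\eta n,\qquad N'=n'+m',\qquad\rho=n'/N'\le n/N,$$

$$\sigma^2=4(1+\eta)\ell,\qquad D=\lceil\sigma^3\rceil,\qquad B=4D^2/\sigma^2 .$$

Parametrize $\mathcal C_\epsilon$ by $\lambda\in[0,\infty)^2$ through $s_a=(1-\epsilon)\lambda_a+\epsilon\lambda_{1-a}$, so that $p(s)=p(\lambda)$. Write $\operatorname{Poi}(j;\lambda)=e^{-p(\lambda)}\lambda^j/j!$ and $|j|=j_0+j_1$, and let $\|\cdot\|$ denote the total variation of a signed measure.

The first lemma is a Bernstein–Walsh estimate with an explicit constant. It holds for any $B>0$ and any integer $D\ge1$.

**Lemma 4 (Approximation on a triangle).** *Let $f$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, and let $t>0$. Suppose that $|f(z)|\le L$ whenever $\Theta(z)\le\sqrt B\sinh t$ and $|z_0|+|z_1|\le B\cosh2t$. Then some real polynomial of degree less than $D$ is within*

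$$10D^2Le^{-2Dt}/(1-e^{-t})$$

*of $f$ on $\{\lambda\ge0:p(\lambda)\le B\}$.*

*Proof.* For $w\in\mathbb C^3$ put $\tilde f(w)=f(Bw_0^2,Bw_1^2)$. For $x$ on the real unit sphere, let $g_x(\cos\theta)$ be the mean of $\tilde f(x\cos\theta+y\sin\theta)$ over unit vectors $y\perp x$. This is an even, $2\pi$-periodic entire function of $\theta$, and $g_x(1)=\tilde f(x)$.

When $|\operatorname{Im}\theta|=t$, the vector $w=x\cos\theta+y\sin\theta$ has $|\operatorname{Im}w|=\sinh t$ and $|w|^2=\cosh2t$. Shifting the contour therefore bounds the $k$th Fourier coefficient by $Le^{-|k|t}$. Thus $g_x$ is within $2Le^{-2Dt}/(1-e^{-t})$ of a polynomial of degree less than $2D$ on $[-1,1]$.

Let $\mathcal K=\sum_{k<2D}(2k+1)\mathcal L_k$, where $\mathcal L_k$ are the Legendre polynomials. Then $|\mathcal K|\le4D^2$ on $[-1,1]$, and $\frac12\int_{-1}^1\mathcal Kq=q(1)$ whenever $\deg q<2D$. For $y$ uniform on the sphere, $x\cdot y$ is uniform on $[-1,1]$. Hence

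$$Q(x):=E\{\mathcal K(x\cdot y)\tilde f(y)\}=\tfrac12\int_{-1}^1\mathcal Kg_x$$

differs from $\tilde f(x)$ by at most $1+4D^2$ times the preceding error.

The polynomial $Q$ has degree less than $2D$ and is even in each coordinate. On the sphere it is therefore a polynomial of degree less than $D$ in $(x_0^2,x_1^2)$. ∎

**Lemma 5 (Moment matching).** *Let $\zeta$ be a signed measure on $\{\lambda\ge0:p\le B\}$ that annihilates all polynomials of degree less than $D$. Then, with an absolute constant $C$,*

$$\sum_j(1+1/B)^{|j|}\left|\int\operatorname{Poi}(j;\lambda)\,d\zeta\right|\le CD^3e^{-\sigma^2/8}\|\zeta\|.$$

*Proof.* The left side equals $\int f\,d\zeta$, where $f(z)=\sum_j\pm(1+1/B)^{|j|}\operatorname{Poi}(j;z)$ for suitable signs. Summing the series of moduli gives

$$|f(z)|\le\exp\{2\Theta(z)^2+(|z_0|+|z_1|)/B\}.$$

Apply Lemma 4 with $t=D/(2B)\le1/8$ and $L=\exp(2B\sinh^2t+\cosh2t)$. Since $\sinh^2t\le t^2+t^4$,

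$$2B\sinh^2t-2Dt\le-\frac{\sigma^2}8+\frac{\sigma^6}{512D^2}\le-\frac{\sigma^2}8+1 .$$

Also $1/(1-e^{-t})\le16D$. The approximating polynomial integrates to zero, and the claim follows. ∎

A *cell prior* $\pi$ is a law for $(s,\nu)\in\mathcal C_\epsilon\times\{\pm1\}^2$. Given $(s,\nu)$, arm $a$ produces a Poisson number of records with mean $s_a$. Each is labeled with probability $\rho$, and every label has mark $\nu_a$. Let $Q^+$ be the law of the resulting data, and let $Q^-$ be its law when $\nu$ is replaced by $-\nu$. Write $h^2=\sum(\sqrt{Q^+}-\sqrt{Q^-})^2$.

**Lemma 6 (Distance for one cell).** *Let $\pi=(1-D^{-3})\pi_1+D^{-3}\pi_0$. Suppose that under $\pi_0$ the signs are independent, uniform, and independent of $s$. Define*

$$\zeta_a(d\lambda)=E_{\pi_1}(\nu_as_a;d\lambda),\qquad\zeta^0_a(d\lambda)=E_{\pi_0}(s_a;d\lambda).$$

*Then*

$$h^2\le2\rho D^3\sum_a\sum_j\frac{\{\int\operatorname{Poi}(j;\lambda)\,d\zeta_a\}^2}{\int\operatorname{Poi}(j;\lambda)\,d\zeta_a^0}.$$

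*Proof.* An observation consists of total counts $k$, labeled counts $l$, and a sign $y_a$ for each $a$ in $I=\{a:l_a>0\}$. Its probability is

$$Q^\pm=\operatorname{Bin}(l\mid k)\,2^{-|I|}\,E_\pi\Big\{\operatorname{Poi}(k;s)\prod_{a\in I}(1\pm y_a\nu_a)\Big\},$$

where $\operatorname{Bin}(l\mid k)$ is the product of two binomial probabilities with parameter $\rho$. Put $f_a(k)=E_{\pi_1}\{\nu_a\operatorname{Poi}(k;s)\}$ and $f(k)=E_{\pi_0}\operatorname{Poi}(k;s)$. Then

$$|Q^+-Q^-|\le\operatorname{Bin}(l\mid k)\,2^{1-|I|}\Big|\sum_{a\in I}y_af_a(k)\Big|,\qquad Q^++Q^-\ge D^{-3}\operatorname{Bin}(l\mid k)\,2^{1-|I|}f(k).$$

Use $h^2\le\sum(Q^+-Q^-)^2/(Q^++Q^-)$. Summing over $y$ removes the cross terms. Summing over $l$ and using $\Pr(l_a>0\mid k)\le\rho k_a$ gives

$$h^2\le2\rho D^3\sum_a\sum_kk_af_a(k)^2/f(k).$$

We have $k_a\operatorname{Poi}(k;s)=s_a\operatorname{Poi}(k^-;s)$, where $k^-$ has one fewer record in arm $a$. This yields the asserted bound with $\operatorname{Poi}(\cdot\,;s)$ in place of $\operatorname{Poi}(\cdot\,;\lambda)$.

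Finally, $\operatorname{Poi}(\cdot\,;s)$ is obtained from $\operatorname{Poi}(\cdot\,;\lambda)$ by switching the arm of each record independently with probability $\epsilon$. By Cauchy–Schwarz, a Markov kernel cannot increase the sum of ratios. ∎

The next lemma shows that the variance and bias terms add.

**Lemma 7 (Additive transfer).** *We always have $R_\epsilon\ge(1-o(1))V_\epsilon/n'$. Suppose in addition that a sequence of cell priors, with*

$$\Delta=(d-1)E_\pi\{p(\nu_0+\nu_1)\}/(2N')>0,$$

*satisfies the following conditions:*

1. *$dE_\pi p\le N'$;*
2. *$dE_\pi p^2=o(N'^2\Delta^2)$;*
3. *$dh^2\to0$;*
4. *either $dE_\pi p=o(N')$ or $n\epsilon\Delta^2\to\infty$.*

*Then $R_\epsilon\ge(1-o(1))(V_\epsilon/n'+\Delta^2)$.*

*Proof.* Draw a uniform sign $\varsigma$. Draw $d-1$ cells independently from $\pi$, and multiply all their signs by $\varsigma$. Add a reservoir cell of intensity $wN'$, where $w=1-(d-1)E_\pi p/N'$. Give it propensity $\epsilon$ and mean marks $\nu_1=2(1-\epsilon)\theta$ and $\nu_0=2\epsilon\theta$, so that its treatment effect is $\theta$. For the first assertion use the reservoir alone, with $w=1$ and $\Delta=0$.

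If $w\to1$, draw $\theta$ independently with density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ on $[-\theta_0,\theta_0]$. Here $\theta_0=L\sqrt{V_\epsilon/n'}\to0$ for a fixed $L$. Otherwise set $\theta=\theta_0=0$; by condition 4, $V_\epsilon/n'=o(\Delta^2)$ in that case.

Normalizing the intensities gives a random law $P\in\mathcal M_{d,\epsilon}$. Put $r^2=V_\epsilon/n'+\Delta^2$, and note that $\Delta\le1$. By condition 2 and Chebyshev's inequality, the total intensity is $N'(1+o_P(1))$, and

$$\tau(P)=\theta+\varsigma\Delta+o_P(r).$$

Since $m'\ge\eta n\to\infty$, with probability tending to one there are at least $n$ labeled and $m$ unlabeled records.

Take any fixed-sample estimator. Apply it to the first $n$ and $m$ records, returning zero if there are too few, and clip the result to $[-\theta_0-\Delta,\theta_0+\Delta]$. Given $P$ and the sample sizes, the records are independent draws from $P$ and its marginal. The clipped error for $\theta+\varsigma\Delta$ is always $O(r)$, so events of vanishing probability contribute $o(r^2)$. Hence the Bayes risk for $\theta+\varsigma\Delta$ is at most $R_\epsilon+o(r^2)$.

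The reservoir is independent of the other cells, so this Bayes risk is the sum of two terms. The term for $\varsigma\Delta$ is at least $\Delta^2(1-\mathrm{TV})$, where $\mathrm{TV}\le\sqrt{dh^2}\to0$ is the total variation distance between the two product laws.

For $\theta$, the van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk below by the reciprocal of the mean Fisher information plus the information of the prior. These are at most $n'/\{V_\epsilon(1-4\theta_0^2)\}$ and exactly $\pi^2/\theta_0^2$, respectively. The term is therefore at least $(V_\epsilon/n')/(1+\pi^2/L^2+o(1))$. Let $L\to\infty$. ∎

Under weak overlap the least favorable prior is explicit.

**Lemma 8 (Weak-overlap converse).** *If $\epsilon\to0$ and $g=\gamma/\epsilon$ is bounded, then $R_\epsilon\ge(1-o(1))\{V_\epsilon/n+\Phi(g)^2\}$.*

*Proof.* If $M$ is bounded, then $\Phi(g)=O\{1/(n\epsilon)\}$ and the first assertion of Lemma 7 suffices. So let $M\to\infty$, and note that $d\ge M$. Put

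$$t=\min\{t_*,g^{-1/2}\},\qquad\alpha=\frac{t^2}{\epsilon\sigma^2},\qquad\beta=\frac{t^2}{(1-\epsilon)\sigma^2},\qquad D'=\lceil\eta D\rceil .$$

The number $t$ is bounded away from zero. On the line $\lambda_0=\alpha$ we have $s_1=(1-\epsilon)(\lambda_1+\beta)$.

*Step 1: an extrapolation measure.* Let $T_k$ be the Chebyshev polynomial of degree $k$. Interpolate at the extreme points of $T_{D+D'}(1-2y/B)$ in $[0,B]$. This gives a signed measure $\mu^\circ$ with $\int q\,d\mu^\circ=q(-\beta)$ whenever $\deg q\le D+D'$. Its weights alternate in sign, so

$$\|\mu^\circ\|=T_{D+D'}(1+2\beta/B)\le\cosh\{2(D+D')\sqrt{\beta/B}\}=\cosh\{(1+\eta+o(1))t\}.$$

The polynomial

$$\mathcal E(y)=\frac{B\{1-T_{D'}(1-2y/B)\}}{2D'^2y},$$

also used in [AF], has degree $D'-1$. It satisfies $0\le\mathcal E\le\min\{1,B/(D'^2y)\}$ on $[0,B]$, and $\mathcal E(-\beta)\ge1$. Put $\mu=\mathcal E\mu^\circ/\mathcal E(-\beta)$. Then $\int q\,d\mu=q(-\beta)$ whenever $\deg q\le D$, and

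$$1\le\|\mu\|\le\|\mu^\circ\|,\qquad\int y\,d|\mu|=O(\sigma^{-2})=o(\alpha).$$

*Step 2: the prior.* Under both $\pi_1$ and $\pi_0$ take $\lambda_0=\alpha$, and let $\nu_0$ be an independent uniform sign. Under $\pi_1$, draw $\lambda_1$ from $|\mu|/\|\mu\|$, and let $\nu_1$ be the sign of $\mu$ there. Under $\pi_0$, let $\lambda_1$ be exponential with mean $B$, and let $\nu_1$ be an independent uniform sign. Mix them as in Lemma 6.

Since $D^{-3}B=o(\sigma^{-2})$, we have $E_\pi p=(1+o(1))\alpha$. Also $d\alpha=gt^2N/(1+\eta)$ with $gt^2\le1$, which gives condition 1. Next,

$$\Delta=(1+o(1))\frac{d(\alpha-\beta)}{2N'\|\mu\|}\ge(1-O(\eta))\frac{gt^2}{2\cosh t}=(1-O(\eta))\Phi(g).$$

Thus $\Delta\asymp d\alpha/N'$. Condition 2 follows from $E_\pi p^2\le\alpha^2\operatorname{poly}(\ell)$ and $d\ge M$. Condition 4 holds along a subsequence, according to whether $\Delta\to0$ or $\Delta$ stays away from zero.

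*Step 3: the distance.* We have $\zeta_0=0$. As a measure in $\lambda_1$,

$$\zeta_1=(1-\epsilon)(\lambda_1+\beta)\mu/\|\mu\|$$

annihilates polynomials of degree less than $D$ and has total variation $O(B)$. Since $s_1\ge\epsilon\alpha=t^2/\sigma^2$,

$$\int\operatorname{Poi}(j;\lambda)\,d\zeta_1^0\ge\operatorname{Poi}(j_0;\alpha)\,\frac{t^2}{\sigma^2B}(1+1/B)^{-j_1-1}.$$

In Lemma 6 the factor $\operatorname{Poi}(j_0;\alpha)$ sums to one. Apply Lemma 5 to the copy of $\zeta_1$ on the edge $\lambda_0=0$. This gives

$$dh^2\le d\rho\operatorname{poly}(\ell)e^{-\sigma^2/4}\le M\operatorname{poly}(\ell)(e+M)^{-1-\eta}\to0 .$$

Lemma 7 applies. Let $\eta\to0$. ∎

At fixed overlap the prior comes from duality.

**Lemma 9 (Fixed-overlap converse).** *If $\epsilon$ is fixed and $\gamma$ is bounded, then $R_\epsilon\ge(1-o(1))\{V_\epsilon/n+\Psi_\epsilon(\gamma)^2\}$.*

*Proof.* By Proposition 1, $\Psi_\epsilon(\gamma)\asymp\gamma$. As before, we may assume $M\to\infty$.

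For a law $\pi$ on $\{s\in\mathcal C_\epsilon:p\le4D^2\}\times\{\pm1\}^2$, real polynomials $W_0,W_1$ of degree less than $D$, and $v\ge0$, consider

$$v+\gamma E_\pi\Big\{\tfrac12\sum_a\nu_a(p-s_aW_a)-vp\Big\}.$$

Its supremum over $\pi$ is $v+\gamma u$, where $u\ge0$ is the least constant for which (2) holds on this triangle. The infimum of these suprema is therefore $\Psi_{\epsilon,D}(\gamma)$.

The expression is continuous and affine in each argument, and the laws $\pi$ form a weakly compact convex set. By the minimax theorem [Sion, 1958], some $\pi$ has infimum over $(W,v)$ equal to $\Psi_{\epsilon,D}(\gamma)$. Since that infimum is finite,

$$E_\pi p\le1/\gamma,\qquad E_\pi(\nu_as_aW)=0\ \ (\deg W<D),\qquad\gamma E_\pi\{p(\nu_0+\nu_1)/2\}=\Psi_{\epsilon,D}(\gamma).$$

Let $\pi_1$ be the image of this law under $s\mapsto s/\sigma^2$, so that $p\le B$. Let $\pi_0$ have independent uniform signs and $\lambda$-density $e^{-p/B}/(Bp)$. Under $\pi_0$, $p$ is exponential with mean $B$. For the mixture in Lemma 6,

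$$dE_\pi p\le\frac N{1+\eta}\Big(1+\frac{4\gamma}D\Big)\le N'$$

for large $n$. By inequality (5) of Appendix C, $\Delta\ge(1-O(\eta))\Psi_\epsilon(\gamma)$.

Condition 2 follows from $E_\pi p^2\le2B^2$ and $d\ge M$. For condition 4, either $n\Delta^2\to\infty$ or, along a subsequence, $\gamma=O(n^{-1/2})$. In the second case $\ell=O(\log n)$, so $dE_\pi p/N'\le\gamma\operatorname{poly}(\ell)\to0$.

Each $\zeta_a$ satisfies the hypothesis of Lemma 5, with $\|\zeta_a\|\le B$. Since $s_a\ge\epsilon p$,

$$\int\operatorname{Poi}(j;\lambda)\,d\zeta_a^0\ge(\epsilon/B)(1+1/B)^{-|j|-2}.$$

Lemmas 5 and 6 give $dh^2\le M\operatorname{poly}(\ell)(e+M)^{-1-\eta}\to0$. Apply Lemma 7 and let $\eta\to0$. ∎

## C The bias profile

We use two classical inequalities [Boas, 1954, Chapters 6 and 11]. Let $f$ be entire of exponential type at most one, with $|f|\le L$ on $\mathbb R$. Then $|f'|\le L$ on $\mathbb R$ (Bernstein). If $f$ is also real on $\mathbb R$, then $|f(it)|\le L\cosh t$ for real $t$ (Duffin and Schaeffer).

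Two elementary facts are used below. First, replacing $F$ by $c^{-2}F(c^2z)$ preserves the boundary condition, multiplies the exponent $\Theta$ by $c$, and changes $(u,v)$ to $(u/c^2,v)$. Second, for admissible $F$ the function $W_a=(p-F_a)/z_a$ is entire and obeys a growth bound of the same form. For $|z_a|<1$ this follows from the maximum principle on $|z_a|=1$.

*Proof of Proposition 1.* The profile is an infimum of nondecreasing affine functions, hence concave and nondecreasing.

*Step 1: the slope.* Clearly $\Psi_\epsilon(\gamma)\le\kappa_\epsilon\gamma$. Given a feasible $(u,v)$, multiply $F_a$ by $\operatorname{sinc}^2(c\sqrt{z_a})$, with $c^2=\gamma/\epsilon$. On the cone this factor is at most $\min\{1,1/(\gamma p)\}$, so (2) holds with $(u+v/\gamma,0)$. The exponent becomes $(1+2c)\Theta$. Rescaling gives $\kappa_\epsilon\le(1+2c)^2(u\gamma+v)/\gamma$.

*Step 2: the ceiling.* The pair $F_a=p-z_a/(1-\epsilon)$ makes $(0,\omega_\epsilon)$ feasible. Conversely, let $(u,v)$ be feasible through $F$, and let $\gamma>1$. For $e_1\in\{\epsilon,1-\epsilon\}$, $e_0=1-e_1$, and any signs, put

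$$f(r)=\frac1{2r^2}\sum_a\pm F_a(r^2e_0,r^2e_1).$$

This function is entire of type at most one and bounded on $\mathbb R$. For real $|r|\ge\gamma^{-1/2}$ it satisfies $|f(r)|\le u\gamma+v$. Bernstein's inequality then gives $(1-\gamma^{-1/2})\sup_{\mathbb R}|f|\le u\gamma+v$.

Now $f(0)=\frac12\sum_a\pm\{1-e_aW_a(0)\}$. Choose the signs to make each term nonnegative, and average over the two values of $e_1$. For real $w$,

$$|1-\epsilon w|+|1-(1-\epsilon)w|\ge1-\frac\epsilon{1-\epsilon}=2\omega_\epsilon .$$

Hence some choice has $f(0)\ge\omega_\epsilon$, which completes (a).

*Step 3: bounds on $\kappa_\epsilon$.* Let $(u,0)$ be feasible through $F$, and put $\alpha=(1-\epsilon)t_*^2/\epsilon$. The function

$$f(r)=F_1\big((1-\epsilon)\alpha+\epsilon r^2,\ \epsilon\alpha+(1-\epsilon)r^2\big)$$

has type at most one, and it is real and bounded by $2u$ on $\mathbb R$. At $r=it_*$ its second argument vanishes, so $f(it_*)=t_*^2(1-2\epsilon)/\epsilon$. The Duffin–Schaeffer inequality gives the lower bound in (b).

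For the upper bound, let $E(x)=-\pi\cos(\sqrt{x+\pi^2/4})/x$. This function is entire, $E(0)=1$, and $|E(x)|\le\pi/x$ for $x>0$. The pair $F_a=\{p-z_a/(1-\epsilon)\}E(z_a)$ is admissible. On the cone,

$$\frac12\sum_a|F_a|\le\frac\pi2\sum_a\Big(\frac p{s_a}-\frac1{1-\epsilon}\Big)\le\frac\pi2\Big(\frac1\epsilon-\frac1{1-\epsilon}\Big).$$

This proves (b). Together, (a) and (b) give $\Psi_\epsilon(\gamma)\asymp\min\{\gamma,1\}$, locally uniformly in $\epsilon$.

*Step 4: from polynomials to entire functions.* Let $D\ge2$, and let the polynomials $U_a=p-z_aW_a$, with $\deg W_a<D$, satisfy (2) where $p\le4D^2$. Put $\chi(z)=\operatorname{sinc}^2(\sqrt p/2D)$ and

$$F_a(z)=U_a(\chi(z)z)+p\,(1-\chi(z))\operatorname{sinc}^4(\sqrt{z_a}/8).$$

The boundary condition holds. Since $|\chi|\le e^{\Theta/D}$ and $\deg U_a\le D$, the pair is admissible.

For $s\in\mathcal C_\epsilon$, the point $\chi(s)s$ lies in the cone and has total mass at most $\min\{p,4D^2\}$. The first terms therefore satisfy (2). Also $0\le1-\chi\le p/(12D^2)$, and $\operatorname{sinc}^4(\sqrt{s_a}/8)\le\min\{1,64/(\epsilon p)\}^2$. The second term is thus at most $C_\epsilon\min\{1,p\}/D^2$, and it can be charged to either $u$ or $v$. Using $\Psi_\epsilon(\gamma)\asymp\min\{\gamma,1\}$, we obtain

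$$\Psi_{\epsilon,D}(\gamma)\ge(1-C'_\epsilon/D^2)\,\Psi_\epsilon(\gamma)\quad\text{for all }\gamma>0.\tag{5}$$

*Step 5: from entire functions to polynomials.* Let $(u,v)$ be feasible through $F$. Rescale $F$ by some $c<1$, and regard the resulting $W_a$ as functions of $\lambda$. They are bounded by $C(1+|\lambda|)^qe^{c\Theta(\lambda)}$. Apply Lemma 4 with $B=4D^2$ and a fixed $t$ satisfying $c\sinh t<t$. The approximation error tends to zero exponentially in $D$. Hence $\limsup_D\Psi_{\epsilon,D}(\gamma)\le u\gamma/c^2+v$. With (5), this proves (c). ∎

**Lemma 10 (Continuity in the overlap level).** *If $\epsilon'<\epsilon$ both tend to $\epsilon_0\in(0,1/2)$, then $\Psi_{\epsilon'}(\gamma)/\Psi_\epsilon(\gamma)\to1$ uniformly in $\gamma>0$.*

*Proof.* Put $\vartheta=(\epsilon-\epsilon')/(1-2\epsilon')$ and $\tilde z_a=(1-\vartheta)z_a+\vartheta z_{1-a}$. This map preserves $p$, does not increase $\Theta$, and sends $\mathcal C_{\epsilon'}$ into $\mathcal C_\epsilon$. For admissible $F$, the pair

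$$\tilde F_a(z)=p-z_aW_a(\tilde z)=p\,(1-z_a/\tilde z_a)+(z_a/\tilde z_a)F_a(\tilde z)$$

is admissible. On $\mathcal C_{\epsilon'}$ we have $|1-s_a/\tilde s_a|\le c:=\vartheta/\epsilon\to0$. Therefore

$$\Psi_\epsilon\le\Psi_{\epsilon'}\le(1+c)\Psi_\epsilon+c .$$

This proves the claim for $\gamma\ge\sqrt c$. Proposition 1(a) at $\gamma=\sqrt c$ then gives $\kappa_{\epsilon'}/\kappa_\epsilon\to1$, and the same inequality covers $\gamma<\sqrt c$. ∎

## D Proofs of the main results

*Proof of Theorems 1 and 2.* We first analyze Algorithm 1 along a sequence with $\epsilon\to0$ and $\gamma\le g_0\epsilon$. Eventually the grid is nonempty, and it has $O(\ell)$ points. By Lemma 3(a) and the bound $4\Omega\sqrt{\epsilon_i}\le\eta$,

$$|F^{ij}_a(z)|\le C|z_{1-a}|e^{(1+3\eta)\Theta(z)}.$$

This is (3) with $q=1$ at the true level $\epsilon$, whatever $i$ and $j$ are. The boundary condition for $S_{ij}$ also follows from Lemma 3(a). Hence Lemma 2 applies to all the $S_{ij}$ at once.

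*Step 1: one-sided biases.* Let $b$ be the concave nondecreasing function of Lemma 3 for $(\epsilon_i,\epsilon_j)$. In each cell choose an arm of larger intensity. For that arm, both damped functions have modulus at most $2/(\eta^2\sigma^2)$, because

$$2y\operatorname{sinc}^2(\eta\sqrt x)\le2/\eta^2\qquad(x\ge y\ge0).$$

For the other arm, both are at least $-\sigma^{-2}b(\sigma^2p(s_x))$. The function built from $F^{ij}$ is at most $\sigma^{-2}b(\sigma^2p(s_x))$ if $s_x\in\mathcal C_{\epsilon_i}$. The one built from $F^{ji}$ obeys this upper bound if $s_x\in\mathcal C_{\epsilon_j}$.

Since $\sum_xp(s_x)=N'$, Jensen's inequality gives

$$\frac1{2N'\sigma^2}\sum_x\Big\{b(\sigma^2p(s_x))+\frac2{\eta^2}\Big\}\le\frac{\gamma'}2\,b(1/\gamma')+\frac{\gamma'}{\eta^2}=\frac{r_i+r_j}2 .$$

Put $\tau_{ij}=ES_{ij}+(r_j-r_i)/2$. By (4),

$$\tau_{ij}\ge\tau-r_i\ \text{ on }\mathcal M_{d,\epsilon_i},\qquad\tau_{ij}\le\tau+r_j\ \text{ on }\mathcal M_{d,\epsilon_j}.$$

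Consequently $\bar\tau=\max_i\min_j\tau_{ij}$ satisfies $|\bar\tau-\tau|\le r_k$ on $\mathcal M_{d,\epsilon_k}$, for every grid point $\epsilon_k$.

*Step 2: the bias at the true level.* If $\epsilon\le(e+M)\gamma$, some grid point lies in $[\epsilon/(1+\eta),\epsilon]$. Step 1 then gives

$$|\bar\tau-\tau|\le(1+O(\eta))\Phi(\gamma/\epsilon)+o(\gamma/\epsilon).$$

If $\epsilon>(e+M)\gamma$, use the bound $|F_a^{ij}|\le2/(\eta^2\epsilon)$ on $\mathcal C_\epsilon$. Every $S_{ij}$ then has bias $O(\gamma/\epsilon)$. Since $\max_i\min_j(r_j-r_i)=0$, also $|\bar\tau-\tau|=O(\gamma/\epsilon)$. This is negligible, because

$$n\epsilon(\gamma/\epsilon)^2\le\min\{1/\ell,\ M^2/(n\epsilon)\}\to0 .$$

*Step 3: the risk.* A maximum of minima commutes with a common shift and is 1-Lipschitz in the supremum norm. Thus $|T-\bar\tau-\xi|\le\max_{i,j}|\xi_{S_{ij}}|$. The variable $\xi$ is centered, $\bar\tau$ is deterministic, and $\gamma/\epsilon\asymp\Phi(\gamma/\epsilon)$. Lemma 2 therefore gives

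$$\sup_{P\in\mathcal M_{d,\epsilon}}E(T-\tau)^2\le(1+O(\eta)+o(1))\{V_\epsilon/n+\Phi(\gamma/\epsilon)^2\}.$$

With Lemma 8, this proves Theorem 1 when $\gamma/\epsilon$ is bounded. It also proves Theorem 2, with a sufficiently small tuning constant in Algorithm 1. If no $\delta$ worked, counterexamples with $\delta\to0$ would form a sequence contradicting the last display and Lemma 8.

*Step 4: saturation.* Let $\gamma/\epsilon\to\infty$. The average of the $n$ marks, divided by $2(1-\epsilon)$, has bias at most $\omega_\epsilon$ and variance at most $1/n$. Hence

$$R_\epsilon\le\omega_\epsilon^2+1/n.\tag{6}$$

Increasing $d$ by one raises $\gamma/\epsilon$ by at most $1/(4N\epsilon)\to0$. For each fixed $g$ we can therefore decrease $d$ until $\gamma/\epsilon\to g$. Monotonicity in $d$ and Lemma 8 give $\liminf R_\epsilon\ge\Phi(g)^2$. Letting $g\to\infty$ shows that $R_\epsilon\to1/4$, as required. ∎

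*Proof of Theorem 3.*

*Step 1: fixed overlap.* Pass to a subsequence with $\gamma\to\gamma_0\in[0,\infty]$.

If $\gamma_0<\infty$, Proposition 1 provides a fixed feasible $(u,v)$ with $u\gamma+v\le(1+\eta)\Psi_\epsilon(\gamma)$ eventually; take $v=0$ when $\gamma_0=0$. The corresponding pair $F$ satisfies (3). By (4), the bias of $S(F,F)$ is at most $u\gamma'+v$. Lemma 2 bounds its risk by

$$(1+O(\eta)+o(1))\{V_\epsilon/n+\Psi_\epsilon(\gamma)^2\}.$$

Lemma 9 gives the matching lower bound.

If $\gamma_0=\infty$, then $\Psi_\epsilon(\gamma)\to\omega_\epsilon$. Inequality (6) gives the upper bound. Decreasing $d$ as above and applying Lemma 9 gives the lower bound.

*Step 2: comparison of the profiles.* Take any $\epsilon_k\to0$ and $\gamma_k>0$. For fixed $k$, let $m=0$ and $n\to\infty$, choosing $d$ so that $\gamma\to\gamma_k$. Step 1 gives $R_{\epsilon_k}\to\Psi_{\epsilon_k}(\gamma_k)^2$, while the expression in Theorem 1 tends to $\Phi(\gamma_k/\epsilon_k)^2$.

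Choose $n_k\ge k/\epsilon_k$ so large that both relative errors are below $1/k$. Theorem 1 along this sequence gives $\Psi_{\epsilon_k}(\gamma_k)/\Phi(\gamma_k/\epsilon_k)\to1$. This is the claimed uniform convergence. Letting $\gamma\to0$ gives $\kappa_\epsilon\sim c_*/(2\epsilon)$.

*Step 3: uniformity in $\epsilon$.* Any sequence has a subsequence with $\epsilon\to\epsilon_0\in[0,\epsilon_1]$. If $\epsilon_0=0$, apply Theorem 1 and Step 2. Otherwise, fix $0<\epsilon'<\epsilon_0<\epsilon''<1/2$. Eventually $R_{\epsilon''}\le R_\epsilon\le R_{\epsilon'}$, and the profiles are ordered in the same way. Apply Step 1 at $\epsilon'$ and $\epsilon''$, and then let both tend to $\epsilon_0$, using Lemma 10. ∎

*Proof of Corollary 1.* Consider (a) with $b>0$. In the first case $M\sim b\sqrt n\log n$, so $\ell\sim\frac12\log n$ and $\sqrt n\,\gamma\to b/2$. In the second, $\ell\sim\log n$ and $\gamma\to b/4$. Apply Theorem 3 and Proposition 1(a). The case $b=0$ follows because $M/\ell$ increases with $M$. Part (b) is the same calculation with $n\epsilon$ in place of $n$ and $\gamma/\epsilon$ in place of $\gamma$, using Theorem 1. ∎

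## References

[AF] Manuscript on the minimax value of outcome annotation in a finite-alphabet causal experiment; main result Theorem 4, "Sharp annotation frontier".

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Boas, R. P. (1954). *Entire Functions.* Academic Press.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* 9.

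Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Polyanskiy, Y. and Wu, Y. (2026). Dualizing Le Cam's method for functional estimation I: General theory. *Ann. Statist.* 54.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

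Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2026). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
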